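\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem*{theorem*}{Theorem}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\dist}{\mathsf{dist}}
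\newcommand{\NS}{\mathsf{NS}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Aff}{\mathsf{Aff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}

\title{Can low dimensionality be tested without knowing the distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on $\R^n$ is a \emph{linear $k$-junta} if it factors through a linear map to $\R^k$. De, Mossel and Neeman showed that smooth linear juntas are testable under the Gaussian measure, and doubted that distribution-free testing is possible. We show that it is possible. For an arbitrary unknown distribution on the unit ball, we test linear $k$-juntas of margin $\gamma$ (or Lipschitz constant $1/\gamma$) with $\poly(k/\eps)\cdot\widetilde O(\log^3(1/\gamma))$ queries and samples, independently of $n$. The exponent $3$ is optimal, and non-adaptive or tolerant testers need $(1/\gamma)^{\Omega(k)}$ queries and samples.

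More generally, we reduce distribution-free testing of any affine invariant family of linear $k$-juntas from dimension $n$ to dimension $k$. In particular, intersections of $k$ halfspaces with margin $\gamma$ are testable under every distribution at cost $\poly(k,1/\eps,\log(1/\gamma))$. This is exponentially less, as a function of $1/\gamma$, than the cost of learning a single halfspace in high dimension.
\end{abstract}

\section{Introduction}

A property tester decides, from a few queries, whether a function belongs to a given class or is far from it~\cite{BLR93,GGR98}. The meaning of ``far'' depends on a probability distribution. When the function is a classifier, the distribution that matters is that of the data, and one seldom knows much about it. The \emph{distribution-free} model~\cite{GGR98,HK07} was designed for this situation. The tester may query $f:\R^n\to[0,1]$ at any point and may draw samples from an unknown distribution $D$. Distances are measured by
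\[
\dist_D(f,h)=\E_{x\sim D}|f(x)-h(x)|,
\]
which for Boolean functions is the probability of disagreement. We call the total number of queries and samples the \emph{cost} of the tester.

We say that $f$ is a \emph{linear $k$-junta} if $f(x)=g(Ux)$ for some $k\times n$ matrix $U$ and some function $g$. De, Mossel and Neeman~\cite{DMN19} introduced the problem of testing this property. One of their motivations was model compression: could a given large classifier be replaced, with little loss, by one that reads only $k$ linear features? When $D$ is the standard Gaussian, they tested linear $k$-juntas of surface area $s$ with $\poly(ks/\eps)$ queries, whatever the value of $n$.

For that application, however, the compressed classifier has to be accurate on the data, and accuracy on Gaussian noise does not imply this. On the Boolean cube the corresponding difficulty has been overcome: ordinary $k$-juntas have distribution-free testers of cost $\poly(k/\eps)$~\cite{CLSSX18,Bsh19}. The authors of~\cite{DMN19} saw no grounds for expecting any distribution-free tester for linear juntas, because $\R^n$ carries so many more measures than the cube. Later work supported their doubts. Even for halfspaces, distribution-free testing has cost $\widetilde\Omega(n)$~\cite{CP22}.

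Some regularity parameter is needed already in the Gaussian case~\cite{DMN19}. We use the following one, which makes sense for every distribution. As is usual when discussing margins, we scale the data to lie in the Euclidean unit ball $\B$.

\begin{definition}\label{def:stable}
Let $\Delta(v)=\E_{x\sim D}|f(x+v)-f(x)|$. We say that $f$ is \emph{$(\gamma,\eta)$-stable on $D$} if $\Delta(v)\le\eta$ whenever $|v|\le\gamma$.
\end{definition}

There are two basic examples.
\begin{itemize}
\item A Boolean function has \emph{margin $\gamma$} if it is constant on the ball of radius $\gamma$ around each point in the support of $D$. It is then $(\gamma,0)$-stable. If an $\eta$ fraction of the data violates the margin, it is $(\gamma,\eta)$-stable.
\item A $K$-Lipschitz function is $(\eta/K,\eta)$-stable on \emph{every} distribution.
\end{itemize}
The Lipschitz constant of a neural network can be exponential in its depth, and a margin can be exponentially small in the number of bits of precision. So the natural size parameter is $\log(1/\gamma)$.

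\begin{question}
Can stable linear $k$-juntas be tested under an arbitrary unknown distribution at a cost that is independent of $n$ and polynomial in $k$, $1/\eps$ and $\log(1/\gamma)$?
\end{question}

Our main theorem says that they can. Throughout the paper, $L=\ln(1/\gamma)$.

\begin{theorem*}
There is an algorithm of cost $\poly(k/\eps)\cdot L^3\log L$ which, for every $n$ and every distribution $D$ on $\B$, distinguishes between the following cases:
\begin{enumerate}
\item $f$ is a linear $k$-junta that is $(\gamma,\eps/100)$-stable on $D$.
\item $f$ is $\eps$-far, under $D$, from every linear $k$-junta.
\end{enumerate}
\end{theorem*}

Section~\ref{sec:test} proves a stronger statement, in which acceptance certifies closeness to a linear $k$-junta with Lipschitz constant $\poly(k/\eps)/\gamma$. The strengthening matters for finite data sets, on which every function agrees with some linear $1$-junta. At the price of a larger polynomial, the tester runs in time $n\cdot\poly(kL/\eps)$ (Appendix~\ref{app:time}).

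In Section~\ref{sec:lb} we show that the cube of the logarithm is the true dependence on the margin.

\begin{theorem*}
For $n\ge30k$ and $\gamma\le1/\poly(k)$, distribution-free testing of Boolean linear $k$-juntas with margin $\gamma$ has cost $\Omega(kL^3/\log^2(kL))$. Non-adaptive testers and tolerant testers have cost $(1/\gamma)^{\Omega(k)}$.
\end{theorem*}

Thus for fixed $k$ and $\eps$ we determine the cost up to a power of $\log\log(1/\gamma)$. We have not tried to optimize the powers of $k$ and $\eps$.

\subsubsection*{Testability of affine invariant families}

Our tester produces $k$ coordinates that describe the data, and it can evaluate them at any data point without learning the corresponding directions in $\R^n$. This leads to a general reduction. Call a class $\cC$ of functions $\R^k\to[0,1]$ \emph{affine invariant} if it is closed under composition with affine maps $\R^k\to\R^k$, and put
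\[
\Aff(\cC)=\{x\mapsto g(Ax+b):\ g\in\cC,\ A\in\R^{k\times n},\ b\in\R^k\}.
\]

\begin{theorem*}
If an affine invariant class $\cC$ has a distribution-free tester of cost $Q$ on $\R^k$, then the stable members of $\Aff(\cC)$ have a distribution-free tester of cost $(Q+1)\cdot\poly(k/\eps)\cdot L^3\log L$ on $\R^n$.
\end{theorem*}

For a Boolean class, $Q$ is at most about the VC dimension divided by $\eps$. Hence intersections of $k$ halfspaces are testable at cost $\poly(kL/\eps)$. For a single halfspace and constant $\eps$ we get $O(L)$. By comparison, learning a halfspace of margin $\gamma$ takes $\Omega(\min\{n,\gamma^{-2}\})$ queries, since that many orthonormal points can be labeled arbitrarily with this margin.

The results also give Gaussian testers that remain sound when the Gaussian assumption is false (Corollary~\ref{cor:picky}). For halfspaces the best published bound for this task is $O(n^{2/3})$~\cite{CFHS26}, and ours is $O(\log n)$. For intersections of halfspaces, and for linear juntas of bounded surface area, ours is polylogarithmic in $n$. These consequences are proved in Section~\ref{sec:classes}.

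\subsection{Related Work}

\paragraph{Linear juntas.} The testers of~\cite{DMN19}, and the tolerant testers of the sequel~\cite{DMN21}, estimate inner products between gradients of a Gaussian smoothing of $f$. Their soundness rests on the Gaussian Poincar\'e inequality. The sequel raises the possibility of distribution-free testing under benign noise models, but proves no result of this kind. Gradients also underlie the query learning algorithms of~\cite{DKKTZ24}, which work in Gaussian space and have cost polynomial in $n$. Margin-based learning methods such as random projection~\cite{AV06} avoid a dependence on $n$, but they pay at least polynomially in $1/\gamma$.

\paragraph{Distribution-free testing of Boolean juntas.} Chen, Liu, Servedio, Sheng and Xie~\cite{CLSSX18} gave an adaptive tester of cost $\widetilde O(k^2)/\eps$ and an exponential lower bound for non-adaptive testers. Bshouty~\cite{Bsh19} improved the upper bound to $\widetilde O(k/\eps)$. Like his tester, ours evaluates hidden features by self-correction. Our reduction for subclasses follows the paradigm of testing by implicit learning~\cite{DLM07}.

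\paragraph{Halfspaces.} Halfspaces are testable at constant cost under the Gaussian~\cite{MORS10}. Without a margin, distribution-free testing is nearly as expensive as learning~\cite{BFH21,CP22}. Chen, Ferreira Pinto, Harms and Servedio~\cite{CFHS26} recently studied an intermediate task, \emph{distribution-picky} testing, in which completeness is required only for the Gaussian and soundness is required for all distributions. Their $O(n^{2/3})$ tester is non-adaptive. For the closely related distribution-robust task they state as a conjecture, based on an unverified claim by a language model, that the adaptive cost is $\Theta(\log n)$.

\paragraph{Linearity testing over the reals.} We use the self-correction argument of Blum, Luby and Rubinfeld~\cite{BLR93}, in the form with Gaussian shifts that was developed by Fleming and Yoshida~\cite{FY20}. The approximate version in~\cite{ABFKY23} has errors that grow with $n$. We avoid this loss by using a theorem of Kalton~\cite{Kal78} from Banach space theory.

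\subsection{Techniques}

For a general distribution, gradients at the data points carry no information. The data may consist of distant clusters, with $f$ constant near each of them. We therefore take a different route. We construct a candidate compression of $f$, assuming that $f$ is a junta, and then we verify the candidate without that assumption.

Suppose that $f(x)=g(Ux)$, and let $G$ be an $n\times k$ Gaussian matrix. Every $x$ has a unique representative $Gy$ with $UGy=Ux$, and $y=Mx$ is a linear function of $x$. Since $f(x)=f(GMx)$, it would suffice to compute $Mx$. The obstacle is that $f$ may be very sensitive to some coordinates of $y$ and almost insensitive to others. The former must be found to precision about $\gamma$, while the latter cannot be found at all.

We resolve this by growing a Gaussian noise on $\R^k$. We start with a tiny covariance $\Sigma$, and enlarge it in any direction in which doing so hardly increases the noise sensitivity of $f$ on $D$. A determinant potential, of the kind used for barycentric spanners~\cite{AK08}, shows that the process stops after $\poly(k/\eps)\cdot L$ steps. At that point errors that are small relative to $\Sigma$ are harmless, and errors that are somewhat larger are detectable. So we can compute $Mz$ by following the points $2^{-J}z,\,2^{1-J}z,\dots,z$. Each step doubles the error, which makes it detectable, and we then correct it. There are about $L$ steps, and each measures a signal of size about $1/L$. This accounts for the cost $L^3$.

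If $f$ is not a junta, the procedure just described computes some arbitrary randomized map from $\R^n$ to $\R^k$. We run a linearity test \emph{on the procedure itself}. If it passes, then its self-correction is close to one fixed linear map at every point of the unit ball. Because this holds at every point, it holds for the unknown distribution. It remains to check on a few samples that the $k$ coordinates predict $f$.

In the lower bound, each positive data point lies in a tube parallel to the kernel of a hidden matrix. The value of $f$ fades from $1$ to $0$ across $\Theta(L)$ scales around the tube. In the instances that are far from juntas, the tubes are cut short. To notice this, a tester must aim a query along a tube with precision $\gamma^{1/4}$, and we show that each scale of precision requires about $kL^2$ queries.

\section{Preliminaries}

All functions that are queried or compared with $f$ are Borel and take values in $[0,1]$. We assume that $1\le k\le n$ and $\eps,\gamma\in(0,1/10]$. ``$\eps$-far'' means at distance greater than $\eps$. If $f$ is Boolean, then $\dist_D(f,h)$ is the average over $t\in[0,1]$ of $\dist_D(f,\mathbf 1[h>t])$. So the distance from $f$ to linear $k$-juntas is the same whether or not they are required to be Boolean.

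We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The symbols $\zeta$ and $\xi$ always denote standard Gaussians in $\R$ and $\R^k$, independent of everything else. The letters $C$ and $c$ without subscripts denote positive absolute constants. As in~\cite{DMN19}, algorithms work with real numbers. We use the following standard fact repeatedly.

\begin{fact}\label{fact:tv}
In any dimension, the total variation distance between $\N(a,I)$ and $\N(b,I)$ is at most $|a-b|/2$. In particular, $a\mapsto\E[g(a+\xi)]$ is $\frac12$-Lipschitz for every $g:\R^k\to[0,1]$.
\end{fact}

\subsection{Oracle computation}

For $v\in\R^n$, $T\in\R^{n\times k}$ and $a\in\R^k$, define
\[
W_{v,T}(a)=\E\big[\Delta\big(\zeta(v-Ta)+T\xi\big)\big].
\]
One batch of queries estimates this quantity for all small $a$ simultaneously.

\begin{lemma}\label{lem:estimate}
Given $v$, $T$ and $\tau,\beta\in(0,1/2)$, we can compute at cost $O(\tau^{-2}(k\log(1/\tau)+\log(1/\beta)))$ a continuous function $\wh W$ such that, with probability at least $1-\beta$, we have $|\wh W(a)-W_{v,T}(a)|\le\tau$ for all $|a|\le1/2$.
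\end{lemma}

\begin{proof}
Draw $x\sim D$ along with $\zeta$ and $\xi$, and use two queries to compute $P=|f(x+\zeta v+T\xi)-f(x)|$. The density of $\N(-\zeta a,I_k)$ with respect to $\N(0,I_k)$, evaluated at $\xi$, is $\lambda_a=\exp(-\zeta\langle a,\xi\rangle-\zeta^2|a|^2/2)$. Hence, for $|a|\le1/2$,
\[
\E[P\lambda_a]=W_{v,T}(a),\qquad \E[(P\lambda_a)^2]\le\E\big[e^{\zeta^2|a|^2}\big]=(1-2|a|^2)^{-1/2}\le\sqrt2 .
\]
Take a $\tau/3$-net of the ball of radius $1/2$ with at most $(4/\tau)^k$ points. By the median of means and a union bound, the stated number of draws gives estimates $w_b$ that are within $\tau/3$ of $W_{v,T}(b)$ at all net points $b$. By Fact~\ref{fact:tv}, $W_{v,T}$ is $1$-Lipschitz. So we may take $\wh W(a)=\min_b(w_b+|a-b|)$.
\end{proof}

\subsection{Almost additive functions}

The next lemma is a form of Kalton's theorem that real quasi-linear functionals on Hilbert space are close to linear ones~\cite{Kal78}; see also~\cite{Lac99}. What matters for us is that the constant does not depend on $n$. Appendix~\ref{app:kalton} contains a short proof.

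\begin{lemma}\label{lem:kalton}
Let $\phi:\B\to\R$ be bounded, and suppose that $|\phi(x+y)-\phi(x)-\phi(y)|\le\eta$ whenever $x,y,x+y\in\B$. Then there is a linear function $\ell$ with $|\phi-\ell|\le50\eta$ on $\B$.
\end{lemma}

\section{Algorithm to test linear $k$-juntas under any distribution}\label{sec:test}

This section is devoted to our main theorem.

\begin{theorem}\label{thm:main}
There is an algorithm \textsf{Test-dimension} of cost $\poly(k/\eps)\cdot L^3\log L$ with the following guarantees, for every $f:\R^n\to[0,1]$ and every distribution $D$ on $\B$.
\begin{enumerate}
\item If $f$ is a linear $k$-junta and is $(\gamma,\eps/100)$-stable on $D$, it accepts with probability at least $0.96$.
\item If $f$ is $\eps$-far under $D$ from every linear $k$-junta with Lipschitz constant at most $Ck^3/(\eps^2\gamma)$, it rejects with probability at least $0.98$.
\end{enumerate}
\end{theorem}

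We fix the parameters
\begin{gather*}
\delta=\frac{\eps}{10^6\sqrt k},\qquad \rho=\frac{\eps\gamma}{1000k},\qquad R=\frac{10^6k^2}{\eps},\qquad \Lambda=\ln\frac{kR}{\delta\rho},\\
t_*=\Big\lceil\frac{20k\Lambda}{\delta^2}\Big\rceil,\qquad \tau=\frac{\eps}{1100\,t_*},\qquad \beta=\frac{\eps}{10^6\,t_*},\qquad J=\Big\lceil\log_2\frac{R}{\delta\rho}\Big\rceil .
\end{gather*}
Note that $40\le\Lambda=O(L+\log(k/\eps))$ and $J\le t_*$. Apart from the cost bounds, everything in this section remains true if $\delta$ is made smaller and the parameters that depend on it are changed accordingly.

The algorithm has two subroutines. The first proposes a low-dimensional description of $f$, which we call a chart, and the second checks it.

\begin{definition}
A \emph{chart} consists of a matrix $T\in\R^{n\times k}$ and a randomized procedure $\Loc$ that maps points of $\R^n$ to vectors in $\R^k$ of norm at most $2R/\rho$. Different calls to $\Loc$ use independent randomness. The \emph{coordinates} of a point $x\in\B$ are the random vector
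\[
Y(x)=25\big(\Loc(z+x/25)-\Loc(z)\big),\qquad z\sim\N(0,I_n),
\]
and the \emph{error} of the chart is $\mathsf{err}=\E|f(x)-f(T(Y(x)+\xi))|$, where $x\sim D$.
\end{definition}

We need two notions of a good chart. The first is what we can construct, and the second is what we can certify.

\begin{definition}
A chart is \emph{faithful} if there is a matrix $B\in\R^{k\times n}$ such that
\begin{enumerate}
\item[(F1)] $\E|f(x)-f(T(Bx+\xi))|\le3\eps/100$, where $x\sim D$;
\item[(F2)] $\Pr[\,|\Loc(w)-Bw|>\delta\,]\le10^{-5}\eps$ whenever $w\sim\N(\mu,\sigma^2I_n)$ with $|\mu|\le1$ and $\sigma^2\le2$.
\end{enumerate}
A chart is \emph{valid} if
\begin{enumerate}
\item[(V1)] $\mathsf{err}\le\eps/2$;
\item[(V2)] there is a matrix $B'\in\R^{k\times n}$ with $\|B'\|\le101R/\rho$ such that $\Pr[\,|Y(x)-B'x|\le\eps/40\,]\ge0.92$ for every $x\in\B$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:find}
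The routine \textsf{Find-chart} always outputs a chart. The routine, and each call to the procedure $\Loc$ that it outputs, have cost $\poly(k/\eps)\cdot L^3\log L$. If $f$ is a linear $k$-junta that is $(\gamma,\eps/100)$-stable on $D$, then the chart is faithful with probability at least $0.98$.
\end{lemma}

\begin{lemma}\label{lem:check}
The routine \textsf{Test-chart} uses $O(1/\eps)$ samples, queries and calls to $\Loc$. For every $f$ and $D$, it accepts a faithful chart with probability at least $0.98$, and it rejects a chart that is not valid with probability at least $0.98$.
\end{lemma}

A valid chart lets us replace the random coordinates by linear ones.

\begin{lemma}\label{lem:transfer}
If (V2) holds, then for every $g:\R^k\to[0,1]$ and $x\sim D$,
\[
\E|f(x)-g(B'x+\xi)|\le1.1\,\E|f(x)-g(Y(x)+\xi)|+\eps/80 .
\]
\end{lemma}

\begin{proof}
For fixed $x$, the function $r(a)=\E_\xi|f(x)-g(a+\xi)|$ is non-negative and $\frac12$-Lipschitz. Hence $\E[r(Y(x))]\ge0.92\,(r(B'x)-\eps/80)$. Rearrange and average over $x$.
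\end{proof}

\begin{proofof}{Theorem~\ref{thm:main}}
\textsf{Test-dimension} runs \textsf{Find-chart} and then applies \textsf{Test-chart} to the result. The cost bound and the first item follow from Lemmas~\ref{lem:find} and~\ref{lem:check}.

For the second item, suppose that there is a valid chart, and let $h(x)=\E_\xi[f(T(B'x+\xi))]$. This is a linear $k$-junta. By Fact~\ref{fact:tv}, its Lipschitz constant is at most $\|B'\|=O(k^3/(\eps^2\gamma))$. Jensen's inequality and Lemma~\ref{lem:transfer} with $g=f\circ T$ give $\dist_D(f,h)\le0.55\eps+\eps/80<\eps$. So under the hypothesis of the second item no chart is valid, and Lemma~\ref{lem:check} applies.
\end{proofof}

\subsection{Finding a chart}

The routine \textsf{Find-chart} is given in Figure~\ref{fig:find}. All minimizations in it are of continuous functions over compact sets, and ties are broken lexicographically.

\begin{figure}[tb]
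\centering
\fbox{\begin{minipage}{0.95\linewidth}\small
\underline{\textsf{Convention}}\quad Every estimate uses Lemma~\ref{lem:estimate} with parameters $\tau,\beta$ and fresh randomness.

\medskip
\underline{\textsf{Construction of $T$}}
\begin{enumerate}
\item Draw $G\in\R^{n\times k}$ with independent $\N(0,1)$ entries. Set $\Sigma=\rho^2I_k$.
\item Repeat at most $t_*$ times:
\begin{enumerate}
\item Compute an estimate $\wh W$ of $W_{0,G\Sigma^{1/2}}$.
\item Let $a$ minimize $\wh W(a)+\tau|\Sigma^{1/2}a|^2/R^2$ subject to $\delta\le|a|\le4\delta$.
\item If the minimum exceeds $\wh W(0)+8\tau$, leave the loop. Otherwise replace $\Sigma$ by $\Sigma+uu^\top$, where $u=\Sigma^{1/2}a$.
\end{enumerate}
\item Set $T=G\Sigma^{1/2}$.
\end{enumerate}

\underline{\textsf{The procedure $\Loc(z)$}}
\begin{enumerate}
\item Set $b_0=0$, and $z_j=2^{j-J}z$ for $0\le j\le J$.
\item For $j=1,\dots,J$:
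\begin{enumerate}
\item Compute an estimate $\wh W$ of $W_{v,T}$, where $v=z_j-2Tb_{j-1}$.
\item Let $a$ minimize $\wh W(a)+2\tau|\Sigma^{1/2}(2b_{j-1}+a)|^2/R^2$ subject to $|a|\le2\delta$.
\item Set $b_j=2b_{j-1}+a$.
\end{enumerate}
\item Return $b_J$ if $|b_J|\le2R/\rho$, and $0$ otherwise.
\end{enumerate}
\end{minipage}}
\caption{The routine \textsf{Find-chart}}\label{fig:find}
\end{figure}

For the next three claims, assume that $f(x)=g(Ux)$ is $(\gamma,\eps/100)$-stable on $D$. We may take $U$ to have $k$ orthonormal rows. For a positive semidefinite $k\times k$ matrix $S$, define the noise sensitivity
\[
\NS(S)=\E[\Delta(GS^{1/2}\xi)].
\]
The matrix $UG$ has independent standard Gaussian entries, so it is almost surely invertible. Put $M=(UG)^{-1}U$. Then $MG=I_k$ and $UGM=U$, and therefore
\begin{equation}\label{eq:inv}
f(x+v)=f(x+GMv)\qquad\text{for all }x,v\in\R^n .
\end{equation}
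In particular $\Delta(v)=\Delta(GMv)$. Since $\zeta u+\Sigma^{1/2}\xi\sim\N(0,\Sigma+uu^\top)$, we obtain the identity on which the routine is based:
\begin{equation}\label{eq:key}
W_{v,\,G\Sigma^{1/2}}(a)=\NS(\Sigma+uu^\top),\qquad\text{where }u=Mv-\Sigma^{1/2}a .
\end{equation}

\begin{claim}\label{clm:G}
With probability at least $0.982$ over $G$, we have $\|M\|_F\le100k^{3/2}$ and $\NS(\rho^2I_k)\le\eps/50$.
\end{claim}

\begin{proof}
The norm of the $i$th row of $(UG)^{-1}$ is the reciprocal of the distance from the $i$th column of $UG$ to the span of the other columns. This distance is distributed as $|\zeta|$, so it is less than $1/(100k)$ with probability at most $0.008/k$. Thus the first bound fails with probability at most $0.008$.

Next, $\E\|UG\|_F^2=k^2$, so $\|UG\|_F\le10k$ with probability at least $0.99$. If $|Uv|\le\gamma$, then $\Delta(v)=\Delta(U^\top Uv)\le\eps/100$. Hence, by Markov's inequality,
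\[
\NS(\rho^2I_k)\le\frac{\eps}{100}+\Pr_\xi[\,\rho|UG\xi|>\gamma\,]\le\frac{\eps}{100}+\frac{10k\rho}{\gamma}=\frac{\eps}{50}.\qedhere
\]
\end{proof}

Call $\Sigma$ \emph{saturated} if $\Sigma\succeq\rho^2I_k$, $\NS(\Sigma)\le3\eps/100$, and
\begin{equation}\label{eq:sat}
\NS(\Sigma+uu^\top)+\tau|u|^2/R^2>\NS(\Sigma)+6\tau\qquad\text{whenever }\delta\le|\Sigma^{-1/2}u|\le4\delta .
\end{equation}

\begin{claim}\label{clm:sat}
Suppose that $G$ is as in Claim~\ref{clm:G} and that all estimates in the construction of $T$ are accurate to within $\tau$. Then the final $\Sigma$ is saturated.
\end{claim}

\begin{proof}
Clearly $\Sigma\succeq\rho^2I_k$. Consider $\Phi=\NS(\Sigma)+\tau\tr(\Sigma)/R^2$. Initially $\Phi\le\eps/50+\tau$. By~\eqref{eq:key}, each update increases $\Phi$ by at most $10\tau$. So at all times
\[
\Phi\le\eps/50+11\tau t_*=3\eps/100 .
\]
This gives the bound on $\NS(\Sigma)$, and also $\tr(\Sigma)\le33t_*R^2$.

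Each update multiplies $\det\Sigma$ by $1+|a|^2\ge e^{\delta^2/2}$. If there were $t_*$ updates, we would have
\[
10k\Lambda\le\frac{t_*\delta^2}{2}\le\ln\frac{\det\Sigma}{\rho^{2k}}\le k\ln\frac{33t_*R^2}{\rho^2}\le k\big(2\Lambda+\ln(693\Lambda)\big)\le3k\Lambda ,
\]
which is false. So the loop is left in step 2(c). The condition for leaving, together with~\eqref{eq:key}, gives~\eqref{eq:sat}.
\end{proof}

\begin{claim}\label{clm:loc}
Let $\Sigma$ be saturated and put $B=\Sigma^{-1/2}M$. If $|Mz|\le R$, then $|\Loc(z)-Bz|\le\delta$ with probability at least $1-J\beta$.
\end{claim}

\begin{proof}
Assume that all $J$ estimates are accurate. We show by induction that $|b_j-Bz_j|\le\delta$. For $j=0$ we have $|Bz_0|\le2^{-J}R/\rho\le\delta$.

For $j\ge1$, let $a^*=Bz_j-2b_{j-1}=2(Bz_{j-1}-b_{j-1})$, so that $|a^*|\le2\delta$. Given $a$, write
\[
y=\Sigma^{1/2}(2b_{j-1}+a),\qquad u=Mz_j-y=\Sigma^{1/2}(a^*-a).
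\]
By~\eqref{eq:key}, the objective in step 2(b) is within $\tau$ of
\[
F(a)=\NS(\Sigma+uu^\top)+2\tau|y|^2/R^2 .
\]
At the feasible point $a^*$ we have $u=0$ and $|y|=|Mz_j|\le R$, so $F(a^*)\le\NS(\Sigma)+2\tau$. The chosen point $a$ therefore satisfies $F(a)\le\NS(\Sigma)+4\tau$. Since $|u|^2\le2|y|^2+2R^2$, it follows that
\[
\NS(\Sigma+uu^\top)+\tau|u|^2/R^2\le\NS(\Sigma)+6\tau .
\]
We know that $|\Sigma^{-1/2}u|=|a^*-a|\le4\delta$, so~\eqref{eq:sat} forces $|a^*-a|<\delta$. As $a^*-a=Bz_j-b_j$, this completes the induction. Finally $|b_J|\le R/\rho+\delta\le2R/\rho$, so $b_J$ is returned.
\end{proof}

\begin{proofof}{Lemma~\ref{lem:find}}
The construction of $T$ and each call to $\Loc$ make at most $t_*=O(k^2\Lambda/\eps^2)$ estimates. Each estimate has cost $O(k\tau^{-2}\log(1/\tau))$, and $1/\tau=O(k^2\Lambda/\eps^3)$. This gives the cost bound, for every $f$.

If $f$ is a stable linear $k$-junta, the hypotheses of Claim~\ref{clm:sat} hold with probability at least $0.982-t_*\beta\ge0.98$. Assume that they do, and take $B=\Sigma^{-1/2}M$. Then $TB=GM$, so $f(T(Bx+\xi))=f(x+T\xi)$ by~\eqref{eq:inv}. The expectation in (F1) is thus $\NS(\Sigma)\le3\eps/100$. For $w$ as in (F2), we have $\E|Mw|^2\le3\|M\|_F^2\le3\cdot10^4k^3$. By Claim~\ref{clm:loc}, the probability in (F2) is at most $3\cdot10^4k^3/R^2+J\beta\le10^{-5}\eps$.
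\end{proofof}

\subsection{Testing a chart}

From here on, $f$ and the chart are arbitrary. The routine \textsf{Test-chart} is given in Figure~\ref{fig:check}. Let $p$ be the probability that a single repetition of its first step rejects.

\begin{figure}[tb]
\centering
\fbox{\begin{minipage}{0.95\linewidth}\small
\underline{\textsf{Input}}\quad A chart $(T,\Loc)$.

\medskip
\underline{\textsf{Testing algorithm}}
\begin{enumerate}
\item Repeat $200$ times: draw independent $z,z'\sim\N(0,I_n)$, and reject if
\[
|\Loc(z)+\Loc(z')-\Loc(z+z')|>3\delta .
\]
\item Repeat $m=\lceil800/\eps\rceil$ times: draw $x\sim D$ and record $|f(x)-f(T(Y(x)+\xi))|$.
\item Accept if and only if the average of the recorded values is at most $\eps/4$.
\end{enumerate}
\end{minipage}}
\caption{The routine \textsf{Test-chart}}\label{fig:check}
\end{figure}

\begin{claim}\label{clm:blr}
If $p\le1/50$, then (V2) holds.
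\end{claim}

\begin{proof}
Fix $x\in\B$ and write $\bar x=x/25$. By Fact~\ref{fact:tv}, the laws of $z$ and $z+\bar x$ are within $1/50$ in total variation. Run $\Loc$ once at each of the points $z$, $z'$, $z+\bar x$, $z'+\bar x$ and $z+z'+\bar x$. Each of the two sums
\[
\Loc(z+\bar x)+\Loc(z'),\qquad \Loc(z)+\Loc(z'+\bar x)
\]
is within $3\delta$ of $\Loc(z+z'+\bar x)$, except with probability $p+1/50\le0.04$. Subtracting, we see that two independent copies of $Y(x)$ are within $150\delta$ of each other with probability at least $0.92$. By fixing the value of one copy, we obtain a vector $\phi(x)$ with $|\phi(x)|\le100R/\rho$ and
\begin{equation}\label{eq:phi}
\Pr[\,|Y(x)-\phi(x)|\le150\delta\,]\ge0.92 .
\end{equation}

Now let $x,y,x+y\in\B$, and let $l_0,l_1,l_2$ be $25$ times the outputs of $\Loc$ at $z$, $z+\bar x$ and $z+\bar x+\bar y$. Then $l_1-l_0$ is distributed as $Y(x)$, and $l_2-l_0$ is distributed as $Y(x+y)$. The law of $l_2-l_1$ is within $1/50$ of that of $Y(y)$. So with probability at least $1-0.26>0$, the three differences are within $150\delta$ of $\phi(x)$, $\phi(x+y)$ and $\phi(y)$ respectively. Hence
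\[
|\phi(x+y)-\phi(x)-\phi(y)|\le450\delta .
\]
Apply Lemma~\ref{lem:kalton} to each coordinate of $\phi$. This gives a matrix $B'$ with $|\phi(x)-B'x|\le22500\sqrt k\,\delta$ on $\B$. In particular $\|B'\|\le101R/\rho$. Since $22650\sqrt k\,\delta\le\eps/40$, property (V2) follows from~\eqref{eq:phi}.
\end{proof}

\begin{proofof}{Lemma~\ref{lem:check}}
The values recorded in step 2 lie in $[0,1]$ and have mean $\mathsf{err}$, so their average has variance at most $\mathsf{err}/m$. By Chebyshev's inequality, step 3 accepts with probability at least $0.99$ if $\mathsf{err}\le\eps/20$, and with probability at most $8/(m\eps)\le0.01$ if $\mathsf{err}>\eps/2$.

Suppose that the chart is faithful. By (F2), step 1 rejects with probability at most $600\cdot10^{-5}\eps<0.01$. Also, for each $x\in\B$ we have $|Y(x)-Bx|\le50\delta$ except with probability $2\cdot10^{-5}\eps$. By (F1) and Fact~\ref{fact:tv},
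\[
\mathsf{err}\le3\eps/100+25\delta+2\cdot10^{-5}\eps\le\eps/20 .
\]
So the chart is accepted with probability at least $0.98$.

Suppose that the chart is not valid. If $p>1/50$, it passes step 1 with probability at most $e^{-4}<0.02$. Otherwise (V2) holds by Claim~\ref{clm:blr}. Then (V1) must fail, and step 3 accepts with probability at most $0.01$.
\end{proofof}

\section{Algorithm to test affine invariant families}\label{sec:classes}

We now use charts to transfer testers from $\R^k$ to $\R^n$.

\begin{theorem}\label{thm:classes}
Let $\cC$ be an affine invariant class on $\R^k$. Suppose that there is a tester of cost $Q$ which, for every distribution on $\R^k$, accepts members of $\cC$ and rejects functions that are $\eps/4$-far from $\cC$, each with probability at least $0.99$. Then there is a tester of cost $(Q+1)\cdot\poly(k/\eps)\cdot L^3\log L$ which, for every $D$ on $\B$ and with probability at least $0.95$,
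\begin{enumerate}
\item accepts if $f\in\Aff(\cC)$ and $f$ is $(\gamma,\eps/100)$-stable on $D$;
\item rejects if $f$ is $\eps$-far from $\Aff(\cC)$ under $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Run \textsf{Test-dimension}, and reject if it does. Otherwise let $\nu$ be the law of $Y(x)+\xi$ for $x\sim D$, and run the given tester on the function $f\circ T$ and the distribution $\nu$. A query to $f\circ T$ is one query to $f$. A sample from $\nu$ takes one sample from $D$ and two calls to $\Loc$.

If $f\in\Aff(\cC)$, then $f\circ T\in\cC$, and the first item follows from Theorem~\ref{thm:main}.

For the second item, suppose that the chart is valid and that $\dist_\nu(f\circ T,g)\le\eps/4$ for some $g\in\cC$. By (V1) and the triangle inequality, $\E|f(x)-g(Y(x)+\xi)|\le3\eps/4$. Lemma~\ref{lem:transfer} then gives $\E|f(x)-g(B'x+\xi)|<\eps$. So for some value $b$ of $\xi$, the function $x\mapsto g(B'x+b)$ is within $\eps$ of $f$, and this function belongs to $\Aff(\cC)$. Thus if $f$ is $\eps$-far, then either the chart is not valid or $f\circ T$ is $\eps/4$-far from $\cC$ under $\nu$. In both cases we reject with probability at least $0.98$.
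\end{proof}

If $\cC$ is Boolean, has VC dimension $d$, and satisfies the usual measurability conditions, then one can take $Q=O((d/\eps)\log(1/\eps))$: accept if some member of $\cC$ is consistent with a labeled sample of this size~\cite{BEHW89}. Below, a halfspace is a function $\mathbf 1[\langle w,x\rangle\ge t]$, where $w=0$ is allowed.

\begin{corollary}\label{cor:half}
The two guarantees of Theorem~\ref{thm:classes} can be achieved, with probability at least $0.94$,
\begin{enumerate}
\item for intersections of $k$ halfspaces, at cost $\poly(k/\eps)\cdot L^3\log L$;
\item for halfspaces, at cost $O\big(\eps^{-1}\log(1/\eps)\log(1/(\eps\gamma))\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Intersections of $k$ halfspaces in $\R^k$ form an affine invariant class of VC dimension $O(k^2\log(2k))$~\cite{BEHW89}. This proves the first item.

For the second, take $k=1$. Begin by drawing $\lceil10/\eps\rceil$ samples, and accept if they all have the same label. This accepts an $\eps$-far function with probability at most $2e^{-10}$. Otherwise proceed as in Theorem~\ref{thm:classes}, but with the cheaper chart described next. The soundness proof applies to every chart, so we only need this one to be faithful when $f$ is a stable halfspace.

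Since $f$ is not constant on $\B$, we can write $f=\mathbf 1[\langle w,x\rangle\ge t]$ with $|w|=1$ and $|t|\le1$. Draw $G\sim\N(0,I_n)$, set $T=\rho G$, and assume the conclusions of Claim~\ref{clm:G}. Here $M=w^\top/\langle w,G\rangle$. The function $s\mapsto f(z+sG)$ changes value only at $s(z)=(t-\langle w,z\rangle)/\langle w,G\rangle$, and $s(0)-s(z)=Mz$. Moreover $|s(0)|\le100$, so $|s(z)|<2R$ whenever $|Mz|\le R$. Let $\Loc(z)$ find $s(0)$ and $s(z)$ to within $\rho\delta/2$ by binary search in $[-2R,2R]$, and return their difference divided by $\rho$. It returns $0$ if a search fails or if the result exceeds $2R/\rho$ in absolute value. A call takes $O(\log(1/(\eps\gamma)))$ queries. Properties (F1) and (F2) hold with $B=M/\rho$, as in the proof of Lemma~\ref{lem:find}.
\end{proof}

Finally, we return to the class considered in~\cite{DMN19}, and make the soundness of its test independent of the Gaussian assumption.

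\begin{corollary}\label{cor:picky}
For $s\ge1$ there is a tester of cost $\poly(k/\eps)\cdot\widetilde O(\log^3(2ns))$ which, for Boolean $f$ and with probability at least $0.9$,
\begin{enumerate}
\item accepts if $D=\N(0,I_n)$ and $f$ is a linear $k$-junta with Gaussian surface area at most $s$;
\item rejects if $D$ is any distribution on $\R^n$ and $f$ is $\eps$-far under $D$ from all linear $k$-juntas.
\end{enumerate}
The same holds for intersections of $k$ halfspaces with $s=k$, and for halfspaces at cost $\widetilde O(1/\eps)\cdot\log(2n)$.
\end{corollary}

\begin{proof}
Let $r=1000\sqrt{n/\eps}$. Reject if one of $\lceil10/\eps\rceil$ samples has norm greater than $r$. The Gaussian measure of $\{|x|>r\}$ is at most $10^{-6}\eps$, while a distribution that gives this set mass more than $\eps/2$ is rejected with probability at least $0.99$. Let $D'$ be the law of $(x/r)\mathbf 1[|x|\le r]$ for $x\sim D$. Apply Theorem~\ref{thm:main} or Corollary~\ref{cor:half} to $f(r\,\cdot)$ and $D'$, with error parameter $\eps/2$. The second item follows.

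For the first item we check stability. Let $P_t$ be the Ornstein--Uhlenbeck operator. Under the Gaussian measure, $\E|f-P_tf|\le2s\sqrt t$ by Ledoux's inequality~\cite{Led94}, and $P_tf$ is $t^{-1/2}$-Lipschitz; see~\cite[Section 2]{DMN19} for both facts. Together with Fact~\ref{fact:tv}, they give $\Delta(v)\le4s\sqrt t+|v|/2+|v|/\sqrt t$. Taking $t=|v|/s$ yields $\Delta(v)\le6\sqrt{s|v|}$ for $|v|\le1$. Hence $f(r\,\cdot)$ is $(\gamma,\eps/200)$-stable on $D'$ with $\gamma=c\eps^2/(sr)$.
\end{proof}

\section{A lower bound in terms of the margin}\label{sec:lb}

A tester is \emph{non-adaptive} if its queries depend only on its coins, its samples and the labels of those samples.

\begin{theorem}\label{thm:lb}
There is a constant $C_0$ for which the following holds. Let $n\ge30k$ and $\gamma\le(2k)^{-C_0}$. Consider a tester for Boolean functions which, for every $D$ on $\B$ and with probability at least $2/3$, accepts linear $k$-juntas of margin $\gamma$ and rejects functions that are $1/4$-far from all linear $k$-juntas.
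\begin{enumerate}
\item Its cost is $\Omega(kL^3/\log^2(kL))$.
\item If it is non-adaptive, its cost is at least $\gamma^{-k/30}$.
\item If it also accepts every function that agrees on the support of $D$ with a linear $k$-junta of margin $\gamma$, its cost is at least $\gamma^{-k/30}$.
\end{enumerate}
\end{theorem}

The third item applies to every tolerant tester. We may assume that $n=30k$, since further coordinates can be ignored by $f$ and set to zero by $D$. In this section, $o(1)$ denotes a quantity that tends to $0$ as $C_0\to\infty$, uniformly in $k$ and $\gamma$.

Our construction borrows the random thin cells of~\cite{DMN19}, and the idea from~\cite{CLSSX18} of imitating a junta only near the data. Given $N$, draw a set $\cP_+$ of $N$ \emph{positive centers} and a set $\cP_-$ of $N$ \emph{negative centers}, all independent and uniform in $\frac12\B$. A sample from $D$ is a uniformly chosen center plus a uniform point of $\gamma\B$. Independently, draw $A\in\R^{k\times n}$ with independent $\N(0,1/(4n))$ entries.

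Set $w=\gamma^{1/2}$ and $\ell=\gamma^{1/4}$. Let $\alpha:[0,\infty]\to[0,\pi/2]$ be the continuous function that equals $\pi/2$ on $[0,2\gamma]$, equals $0$ on $[w,\infty]$, and is an affine function of the logarithm in between. Then
\begin{equation}\label{eq:alpha}
|\alpha(d)-\alpha(d')|\le(5/L)\,|\ln(d/d')|\qquad\text{for }d,d'>0 .
\end{equation}
Define
\[
d(x)=\min_{p\in\cP_+}|A(x-p)|,\qquad d^\circ(x)=\min_{p\in\cP_+,\ |x-p|\le\ell}|A(x-p)|,
\]
where an empty minimum is $\infty$. Divide $\R^k$ into cubes of side $\theta$, to be chosen later. Let $\Theta:\R^k\to(0,1)$ be constant on each cube, with independent uniform values. Finally, put
\[
f(x)=\mathbf 1\big[\Theta(Ax)\le\sin^2\alpha(d(x))\big],\qquad f^\circ(x)=\mathbf 1\big[\Theta(Ax)\le\sin^2\alpha(d^\circ(x))\big].
\]
The function $f$ depends only on $Ax$, so it is a linear $k$-junta. We use three random instances:
\[
\mathcal I_{\rm yes}=(f,D)\ \text{ and }\ \mathcal I_{\rm tol}=(f^\circ,D)\ \text{ with }N=\lceil\gamma^{-k/10}\rceil;\qquad
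\mathcal I_{\rm no}=(f^\circ,D)\ \text{ with }N=\lceil\gamma^{-3k}\rceil .
\]

\begin{lemma}\label{lem:instances}
For every $\theta>0$, each of the following holds with probability at least $0.98$.
\begin{enumerate}
\item For $N=\lceil\gamma^{-k/10}\rceil$, the function $f$ has margin $\gamma$ and agrees with $f^\circ$ on the support of $D$.
\item For $N=\lceil\gamma^{-3k}\rceil$, the function $f^\circ$ is $1/4$-far under $D$ from all linear $k$-juntas.
\end{enumerate}
\end{lemma}

Fix a tester of cost $q\le\gamma^{-k/30}$. We may assume that it receives $q$ samples at the start and never repeats a query. We compare the three instances with an \emph{ideal experiment}. In it, each sample comes from its own fresh center, which is positive with probability $1/2$. Let $\cQ$ be the set of these positive centers. A query $x$ is answered by an independent bit of mean
\begin{equation}\label{eq:ideal}
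\sin^2\alpha\Big(\min_{p\in\cQ}|A(x-p)|\Big).
\end{equation}
Call a query $x$ \emph{aligned} if $|A(x-p)|<\gamma^{1/4}|x-p|$ for some $p\in\cQ$.

\begin{lemma}\label{lem:aligned}
If $q\le ckL^3/\ln^2(kL)$, then the ideal experiment contains an aligned query with probability $o(1)$.
\end{lemma}

We record three estimates before proving the theorem. First, the singular values of a $k\times n$ standard Gaussian matrix are within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$~\cite{DS01}. With $t=0.6\sqrt n$, this shows that with probability at least $0.99$ the singular values of $A$ lie in $[0.1,1]$. We then call $A$ \emph{regular}. Second, for regular $A$, fixed $x$, and $p$ uniform in $\frac12\B$,
\begin{equation}\label{eq:centers}
\Pr_p[\,|A(x-p)|\le r\,]\le(Cr)^k,\qquad \Pr_p[\,|x-p|\le r\,]\le(2r)^n .
\end{equation}
Indeed, if $V_j$ is the volume of the unit ball of $\R^j$, the first probability is at most $(20r)^kV_kV_{n-k}/V_n$. Also $V_kV_{n-k}\le2^{n/2}V_n$, because a product of two unit balls lies in a ball of radius $\sqrt2$. Third, let $Z\in\R^{k\times n}$ have independent $\N(0,\sigma^2/(4n))$ entries. Bounding the Gaussian density by its maximum, and using $V_k\le(2\pi e/k)^{k/2}$, gives
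\begin{equation}\label{eq:small}
\Pr[\,|y+Zv|<r\sigma|v|\,]\le(19r)^k\qquad\text{for all }y\in\R^k,\ v\in\R^n .
\end{equation}

\begin{proofof}{Theorem~\ref{thm:lb}}
Given its coins and samples, the tester has at most $2^q$ possible query points, and they do not depend on $A$. Almost surely they have distinct images under $A$. So we can choose $\theta$ so small that, in each of the three instances, these images lie in distinct cubes with probability $1-o(1)$. We may therefore treat the answers as independent bits of mean $\sin^2\alpha(d(x))$ or $\sin^2\alpha(d^\circ(x))$.

The samples come from distinct centers except with probability $q^2/N=o(1)$. Couple each instance with the ideal experiment, using the same matrix, sampled centers, samples and coins. The centers that were not sampled are independent of the ideal run.

The run on $\mathcal I_{\rm yes}$ agrees with the ideal run unless some ideal query $x$ and unsampled $p\in\cP_+$ satisfy $|A(x-p)|<w$. By~\eqref{eq:centers}, this has probability at most $0.01+qN(Cw)^k=0.01+o(1)$.

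The run on $\mathcal I_{\rm no}$ agrees with the ideal run unless one of two things happens. The first is that an ideal query is within $\ell$ of an unsampled center, which has probability at most $2qN(2\ell)^n=o(1)$. The second is that some ideal query $x$ and $p\in\cQ$ satisfy $|x-p|>\ell$ and $|A(x-p)|<w$. Such a query is aligned.

By Lemma~\ref{lem:instances}, the acceptance probabilities on $\mathcal I_{\rm yes}$ and $\mathcal I_{\rm no}$ differ by at least $1/3-0.04$. So the ideal experiment contains an aligned query with probability at least $1/4$. The first item now follows from Lemma~\ref{lem:aligned}.

For the second item, note that in the ideal experiment each sample is labeled by the sign of its center, except with probability $0.01+q^2(Cw)^k=0.01+o(1)$. The queries that a non-adaptive tester makes on seeing these labels are independent of $A$. By~\eqref{eq:small}, one of them is aligned with probability at most $q^2(19\gamma^{1/4})^k=o(1)$. This is a contradiction.

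For the third item, restrict the minimum in~\eqref{eq:ideal} to centers within $\ell$ of $x$. The runs on both $\mathcal I_{\rm tol}$ and $\mathcal I_{\rm no}$ agree with this modified experiment, unless one of its queries is within $\ell$ of an unsampled center. So their acceptance probabilities differ by $o(1)$, which contradicts Lemma~\ref{lem:instances}.
\end{proofof}

\subsection{Aligned queries are hard to find}

We reveal $A$ one scale at a time, in the manner of round-by-round lower bounds for parallel optimization~\cite{Nem94}.

\begin{proofof}{Lemma~\ref{lem:aligned}}
Set
\[
K=(kL)^{20},\qquad \sigma_j=K^{-3j},\qquad H=\Big\lfloor\frac{L}{12\ln K}\Big\rfloor,\qquad \kappa=\frac{15\ln K}{L},\qquad m=\Big\lfloor\frac{k\ln K}{288\kappa^2}\Big\rfloor .
\]
Then $\kappa=o(1)$, $\sigma_H\ge\gamma^{1/4}$ and $Hm=\Theta(kL^3/\ln^2K)$. So we may assume that $q\le Hm\le kL^3$. Divide the queries into consecutive rounds $j=0,\dots,H-1$ of at most $m$ queries each.

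Write $A=\sum_{j\ge0}Z_j$, where the $Z_j$ are independent Gaussian matrices whose entries have variance $(\sigma_j^2-\sigma_{j+1}^2)/(4n)$. Put $A_j=\sum_{i<j}Z_i$. Let $\mathcal E$ be the event that
\[
\|Z_j\|\le K\sigma_j\quad\text{and}\quad\|A-A_{j+1}\|\le K\sigma_{j+1}\qquad\text{for all }j<H .
\]
Markov's inequality for the squared Frobenius norms gives $\Pr[\mathcal E]\ge1-Hk/K^2=1-o(1)$.

In the \emph{hybrid experiment}, the queries of round $j$ are answered by~\eqref{eq:ideal} with $A_{j+1}$ in place of $A$. Call a query $x$ in round $j$ a \emph{hit} if $|A_{j+1}(x-p)|<\sigma_j|x-p|/K$ for some $p\in\cQ$.

\medskip\noindent\emph{From the ideal experiment to the hybrid.} Suppose that $\mathcal E$ holds and that a query $x$ in round $j$ is not a hit. For $p\in\cQ$ and $v=x-p$,
\[
|(A-A_{j+1})v|\le\sigma_j|v|/K^2\le|A_{j+1}v|/K .
\]
Therefore $|Av|\ge\sigma_j|v|/(2K)\ge\sigma_H|v|$, and $x$ is not aligned. Moreover, by~\eqref{eq:alpha}, the means of the ideal and hybrid answers differ by at most $1/K$. On $\mathcal E$, the two experiments can thus be coupled to agree up to the first hit, except with probability $q/K=o(1)$. It remains to show that in the hybrid experiment, the probability that $\mathcal E$ holds and a hit occurs is $o(1)$.

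\medskip\noindent\emph{One round of the hybrid.} Fix $j$. Condition on the coins, centers and samples, on $A_j$, and on all answers before round $j$. The matrix $Z_j$ is independent of all of these. Define
\[
\bar d(x)=\min_{p\in\cQ}\big(|A_j(x-p)|+\sigma_j|x-p|\big),
\]
and let $\bar\alpha(x)$ be the point of $[\kappa,\pi/2-\kappa]$ closest to $\alpha(\bar d(x))$. Consider a \emph{reference round}, in which each query $x$ is answered by an independent bit of mean $\sin^2\bar\alpha(x)$. Its queries are independent of $Z_j$, so~\eqref{eq:small} gives
\begin{equation}\label{eq:ref}
\Pr_{\rm ref}[\text{hit}]\le q^2(C/K)^k .
\end{equation}

Suppose that $\|Z_j\|\le K\sigma_j$ and that $x$ is not a hit. For $p\in\cQ$ and $v=x-p$,
\[
K^{-1}|A_{j+1}v|\le|A_jv|+\sigma_j|v|\le|A_{j+1}v|+(K+1)\sigma_j|v|\le K^3|A_{j+1}v| .
\]
Let $\sin^2\alpha$ be the mean of the hybrid answer to $x$, and write $\bar\alpha=\bar\alpha(x)$. By~\eqref{eq:alpha}, $|\alpha-\bar\alpha|\le2\kappa$. Also $\sin2\bar\alpha\ge\sin2\kappa\ge\kappa$, so $|\sin(\alpha+\bar\alpha)|\le3\sin2\bar\alpha$. The $\chi^2$-divergence of the hybrid answer from the reference answer is therefore
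\[
\frac{(\sin^2\alpha-\sin^2\bar\alpha)^2}{\sin^2\bar\alpha\,\cos^2\bar\alpha}
=\frac{4\sin^2(\alpha-\bar\alpha)\,\sin^2(\alpha+\bar\alpha)}{\sin^22\bar\alpha}\le144\kappa^2 .
\]
Stop the round when the first hit is asked, before it is answered. For each fixed $Z_j$ with $\|Z_j\|\le K\sigma_j$, the likelihood ratio of the stopped hybrid round to the stopped reference round has second moment at most $(1+144\kappa^2)^m\le K^{k/2}$ under the reference law. By the Cauchy--Schwarz inequality and~\eqref{eq:ref},
\[
\Pr_{\rm hyb}\big[\text{hit in round }j,\ \|Z_j\|\le K\sigma_j\big]\le\big(K^{k/2}q^2(C/K)^k\big)^{1/2}\le q\,(C^2/K)^{1/4}.
\]
The sum over the $H\le L$ rounds is $O(kL^4/(kL)^5)=o(1)$.
\end{proofof}

\subsection{The margin of $\mathcal I_{\rm yes}$ and the distance of $\mathcal I_{\rm no}$}

\begin{proofof}{Lemma~\ref{lem:instances}}
Assume that $A$ is regular. If $x$ is within $2\gamma$ of a positive center, then $d(x)\le d^\circ(x)\le2\gamma$, and so $f(x)=f^\circ(x)=1$.

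For the first item, \eqref{eq:centers} shows that $|A(p-p')|>2w$ for all $p\in\cP_+$ and $p'\in\cP_-$, except with probability $N^2(2Cw)^k=o(1)$. Then every $x$ within $2\gamma$ of a negative center has $d^\circ(x)\ge d(x)\ge w$, and so $f(x)=f^\circ(x)=0$.

For the second item, $|p-p'|>2\ell$ for all such pairs, except with probability $N^2(4\ell)^n=o(1)$. Then $f^\circ$ vanishes within $\gamma$ of the negative centers. Given a linear $k$-junta $h$, let $\bar h(x)$ be the average of $h$ over $x+\gamma\B$. We have
\begin{equation}\label{eq:far}
\dist_D(f^\circ,h)=\frac12\Big(1-\frac1N\sum_{p\in\cP_+}\bar h(p)+\frac1N\sum_{p\in\cP_-}\bar h(p)\Big).
\end{equation}
The function $\bar h$ is a linear $k$-junta. It is $(n/\gamma)$-Lipschitz, because the uniform measures on $\gamma\B$ and $v+\gamma\B$ are within $n|v|/\gamma$ in total variation.

Every such function has the form $g(Ux)$, where $U$ has orthonormal rows and $g$ is $(n/\gamma)$-Lipschitz. Round the entries of $U$ to multiples of $\gamma/(100n^2)$. Divide the ball of radius $2$ in $\R^k$ into $(Cn/\gamma)^k$ cells of diameter at most $\gamma/(100n)$, and round $g$ to a constant multiple of $0.01$ on each cell. This gives a fixed family of $[0,1]$-valued functions that approximates every $\bar h$ to within $0.1$ on $\B$. The logarithm of its size is at most $(Cn/\gamma)^k+Ckn\ln(n/\gamma)\le\gamma^{-2k}$.

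By Hoeffding's inequality, the averages of each member of this family over $\cP_+$ and $\cP_-$ differ by at most $0.1$, except with total probability $2\exp(\gamma^{-2k}-N/200)=o(1)$. In that case~\eqref{eq:far} is at least $\frac12(1-0.3)>\frac14$ for every $h$.
\end{proofof}

\appendix

\section{Almost additive functions on the ball}\label{app:kalton}

\begin{proofof}{Lemma~\ref{lem:kalton}}
For $x\in\B$, let $\wh\phi(x)$ be the supremum of $\E[\phi(X)]$ over finitely supported random vectors $X\in\B$ with mean $x$. The function $\wh\phi$ is finite and concave, and $\phi\le\wh\phi$. Put $\mu=\wh\phi(0)$. A supergradient at $0$ gives a linear function $\ell$ with $\phi\le\mu+\ell$ on $\B$. Replacing $\phi$ by $\phi-\ell$ changes neither $\mu$ nor the hypothesis. So we may assume that $\phi\le\mu$.

By repeated use of the hypothesis, $|\phi(\sum_ix_i)-\sum_i\phi(x_i)|\le3\eta$ for any list of at most four vectors with $\sum_i|x_i|\le1$. Let $X\in\B$ be finitely supported with mean zero, and let $X_1,\dots,X_4$ be independent copies. Put $S=\sum_iX_i$ and $r=\max\{1,\lceil|S|\rceil\}\le4$. Then
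\begin{align*}
\sum_i\phi(X_i)&\le4\sum_i\phi(X_i/4)+12\eta\le4\phi(S/4)+24\eta\\
&\le4r\,\phi(S/(4r))+36\eta\le r\,\phi(S/r)+48\eta\le r\mu+48\eta .
\end{align*}
Since $\E|S|^2\le4$, we have $\E[r]\le\E|S|+1\le3$. If $\mu\ge0$, taking expectations and then the supremum over $X$ gives $4\mu\le3\mu+48\eta$. So in all cases $\phi\le\mu\le48\eta$. Finally, $|\phi(0)|\le\eta$, and hence $\phi(x)\ge-\phi(-x)-2\eta\ge-50\eta$.
\end{proofof}

\section{A polynomial-time implementation}\label{app:time}

The net in Lemma~\ref{lem:estimate} makes the running time exponential in $k$. This can be avoided by taking shorter steps. We count arithmetic operations on real numbers, and charge $\poly(k)$ for diagonalizing a symmetric $k\times k$ matrix.

\begin{proposition}
The two guarantees of Theorem~\ref{thm:main} can be achieved at cost $\poly(kL/\eps)$ and in time $n\cdot\poly(kL/\eps)$.
\end{proposition}

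\begin{proof}
Take $\delta=c(\eps/(kL))^2$, and define the other parameters as before. Since $\tau=\Theta(\eps\delta^2/(k\Lambda))$, we can make $k^2\delta^4/\tau$ as small as we like by choosing $c$ small. Soundness holds for every chart, so we only have to implement \textsf{Find-chart} when $f$ is a stable linear $k$-junta.

For $|e|\le1/2$, the density of $\N(0,I_k+ee^\top)$ with respect to $\N(0,I_k)$ has the Hermite expansion
\[
\sum_{j\ge0}\frac{|e|^{2j}}{2^jj!}\,\mathrm{He}_{2j}\big(\langle e,y\rangle/|e|\big)=1+\tfrac12\big(\langle e,y\rangle^2-|e|^2\big)+\cdots ,
\]
and the $j$th term has $L^2$ norm at most $|e|^{2j}$. Hence, for $u=\Sigma^{1/2}e$, the quantity $\NS(\Sigma+uu^\top)$ is within $2|e|^4$ of a quadratic polynomial in $e$. In the proofs of Claims~\ref{clm:sat} and~\ref{clm:loc} we have $e=a^*-a$ with $|a^*|\le2\delta$ and $|a|\le4\delta$ (in the former, $a^*=0$). So each function $W$ that is estimated there is within $O(\delta^4)$ of a quadratic polynomial on the ball $|a|\le4\delta$.

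Estimate $W$ to within $\delta^4$, with confidence $1-\beta$, by direct sampling at the points $0$, $\pm\delta e_i$ and $\delta(e_i+e_j)$ for $i<j$, where the $e_i$ are the standard basis vectors. Let $\wh W$ be the quadratic polynomial that interpolates these estimates. Its error on the ball is $O(k^2\delta^4)\le\tau/2$. In the construction of $T$ the function $W$ is even, so we replace $\wh W$ by its even part. Because the error is now $\tau/2$ rather than $\tau$, the proofs of both claims tolerate an additive error of $\tau$ in the minimizations.

The minimization in the construction of $T$ is now an eigenvalue problem. The one in $\Loc$ minimizes a quadratic polynomial over a ball. After diagonalization its objective is $\sum_i(\lambda_ia_i^2+l_ia_i)$. Choosing the best signs and substituting $s_i=a_i^2$ turns this into the minimization of the convex function $\sum_i(\lambda_is_i-|l_i|\sqrt{s_i})$ over a simplex. Both problems can be solved to the required accuracy in time $\poly(kL/\eps)$, and each query point takes $O(nk)$ operations to form.
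\end{proof}

\end{document}
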